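# Minibatch RényiCL: The Smallest Valid Skew Jumps at Order 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi contrastive learning maximizes a variational bound on a Rényi divergence of order $\gamma>1$, and stabilizes it by giving the positive pairs a weight $\alpha$, the skew, in the normalizer. A smaller skew lets the objective report more information, but on a minibatch it can destroy the lower-bound property. We determine how far the skew can be reduced for $B$ i.i.d. pairs with in-batch negatives. Call $\alpha$ valid if the expected minibatch objective is at most the Rényi divergence for every distribution and every fixed critic. For fixed $\gamma$ and large $B$, we prove that the smallest valid skew is $\Theta(B^{-2/\gamma})$ when $1<\gamma\le4/3$ and $\Theta(B^{-1})$ when $\gamma>4/3$. Thus the optimal exponent jumps from $3/2$ to $1$, and a single biased bit witnesses the jump. We also show that the worst-case overestimate stays bounded exactly when $\alpha=\Omega(\min\{B^{-2/\gamma},B^{-1}\})$, and we determine its leading order below this scale.

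## 1 Introduction

Contrastive objectives are commonly justified as lower bounds on the information shared by two views. An important property of InfoNCE [2] is that this justification survives sampling: its expectation is below the mutual information at every batch size [3]. The price is a ceiling of $\log B$ for a batch of size $B$. Multi-label CPC [4] raises the ceiling by pooling all negatives in one normalizer and lowering the weight $\alpha$ of the positives. With $m$ independent negatives, it remains a lower bound down to $\alpha=1/(m+1)$.

Lee and Shin [1] extend the pooled objective to Rényi divergence and call it RMLCPC. Its population version is a lower bound for every $\alpha$. However, training uses a minibatch version whose negatives are the mismatched pairs of the batch. Their variance analysis suggests taking $\alpha$ of order $1/B$, whereas their ImageNet experiments use $\alpha=4/B^2$, close to the scale of [4]. This raises the question of which scale keeps the minibatch objective a lower bound.

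In this paper, we answer this question up to constant factors for every fixed $\gamma>1$ and all large $B$. The guarantee is in expectation, and holds for all distributions and all critics fixed before the batch is drawn.

| Order | Smallest valid skew | Ceiling of $\gamma\times$ objective at that skew |
|---|---|---|
| $1<\gamma\le 4/3$ | $\Theta(B^{-2/\gamma})$ | $\frac2\gamma\log B+O(1)$ |
| $\gamma>4/3$ | $\Theta(B^{-1})$ | $\log B+O(1)$ |

Hence the scale $B^{-2}$ is unavailable at every order above one. The scale $1/B$ can be improved polynomially up to and including order $4/3$. Beyond that order, pooling $B^2$ pairs raises the ceiling of InfoNCE by at most a constant.

## 2 Related Works

Poole et al. [3] proved that InfoNCE with in-batch negatives is a lower bound on mutual information. The closest result to ours is Theorem 2 of Song and Ermon [4], quoted above. It gives a sufficient condition for KL divergence with independent negatives. McAllester and Stratos [5] and Song and Ermon [6] established limits on high-confidence bounds and on variance. Such limits do not determine the sign of the bias.

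For Rényi divergence, Birrell et al. [7] proved the variational formula and the consistency of the resulting estimators. Li and Turner [9] studied the Monte Carlo bias of a different Rényi bound, used in variational inference. Lee and Shin [1] analyzed the variance of skewed objectives. They also stated that the finite-sample KL objectives are tight bounds on skew KL divergence, but Ryu et al. [8] identified a flaw in that proof, and we do not use the statement. We are not aware of an earlier finite-batch guarantee for RMLCPC.

Our Lemma A.1 adapts the change-of-measure and exchangeability argument of [3, 4], together with the random bipartition used in decoupling [11]. We also use Hoeffding's decomposition of U-statistics [10].

## 3 Preliminaries

### 3.1 Rényi divergence

Let $P=P_{XY}$ and $Q=P_XP_Y$. Fix $\gamma>1$, and put
$$\rho=\frac{\gamma-1}{\gamma},\qquad s=\frac1\rho .$$
Note that $s-1=1/(\gamma-1)$, and that $\gamma\le4/3$ is equivalent to $s\ge4$. With $r=dP/dQ$, the Rényi divergence is
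$$D=\frac1{\gamma-1}\log\mathbb E_Q[r^\gamma],$$
and $D=\infty$ if $P\not\ll Q$. In the normalization of [1], $D=\gamma R_\gamma(P\|Q)$. When $D<\infty$, define
$$\kappa=e^D\ge1,\qquad h_*=(r/\kappa)^{\gamma-1},\qquad k_*=rh_* .$$
Then $\mathbb E_Ph_*=\mathbb E_Qk_*=1$ and $r=\kappa h_*^{s-1}$.

### 3.2 The minibatch objective

Let $z_i=(x_i,y_i)$, $i\le B$, be i.i.d. from $P$, and let $m=B(B-1)$. For a function $k$, write
$$\langle k\rangle=\frac1B\sum_ik(x_i,y_i),\qquad U_k=\frac1m\sum_{i\ne j}k(x_i,y_j).$$
We also use $\langle\cdot\rangle$ for any average over the batch index. A critic is a bounded measurable function $f$. Set $v=e^{\gamma f}$, $v_{ij}=v(x_i,y_j)$, and
$$N=\langle v^\rho\rangle,\qquad S=\langle v\rangle,\qquad W=\alpha S+(1-\alpha)U_v .$$
For $\alpha\in(0,1]$, the minibatch $(\alpha,\gamma)$-RMLCPC objective, multiplied by $\gamma$, is
$$J=J_\alpha=s\log N-\log W .$$
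It is invariant under rescaling $v$. Since $N^s\le S$, we have
$$J\le\log(1/\alpha).\tag{1}$$
The expectation of $J$ approaches this ceiling when $X=Y$ is uniform on a large alphabet and $v$ is concentrated on the diagonal.

Define the worst-case overestimate by
$$\Delta_B(\alpha,\gamma)=\sup_{P,f}\,(\mathbb EJ-D).$$
It is nonnegative, as $P=Q$ and $f=0$ show. We call $\alpha$ *valid* if $\Delta_B(\alpha,\gamma)=0$. Since $J_\alpha$ is convex in $\alpha$ and $J_1\le0$, the valid skews form an interval containing $1$. We denote its infimum by $\alpha_B^*(\gamma)$.

The skew divergence of [1] is at most the unskewed one. Therefore every example below that exceeds $D$ also exceeds the skew divergence.

## 4 Validity of the Minibatch Rényi Objective

### 4.1 Two sources of overestimation

The first source is a set of pairs that the positives visit but the negatives usually miss. It determines the scale
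$$\bar\alpha=\min\{B^{-2/\gamma},B^{-1}\}.$$

**Theorem 4.1.** *Fix $\gamma>1$ and $\varepsilon\in(0,1)$. There is $C=C(\gamma,\varepsilon)$ such that, for all large $B$ and all $0<\alpha\le\bar\alpha$,*
$$(1-\varepsilon)\log\frac{\bar\alpha}\alpha-C\;\le\;\Delta_B(\alpha,\gamma)\;\le\;\log\frac{\bar\alpha}\alpha+C .$$
*For $\alpha\ge\bar\alpha$, we have $\Delta_B(\alpha,\gamma)\le C$.*

The proof is in Appendix A.2. The second source is the reuse of samples. Each $z_i$ enters the negatives through both a row and a column.

**Proposition 4.1.** *Let $X=Y\sim\mathrm{Bernoulli}(1/3)$, let $v=k_*$, and let $\alpha=t/B$ for fixed $t>0$. Then*
$$\mathbb EJ-D=\frac1B\left[\frac{3\gamma-4}{2(\gamma-1)}\mathrm{Var}_P(h_*)-t\,(\mathbb E_Pk_*-1)\right]+O(B^{-3/2}).$$
*Consequently, if $\gamma>4/3$ and $t$ is small enough, then $t/B$ is invalid for all large $B$.*

*Proof.* Since $k_*^\rho=\kappa^\rho h_*$, we have $J-D=s\log\langle h_*\rangle-\log W$. For $B\ge3$, both arguments are bounded away from zero and infinity. Their third absolute central moments are $O(B^{-3/2})$ by bounded differences. Their means are $1$ and $1+\alpha(\mathbb E_Pk_*-1)$.

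Because $X=Y$, the linear part of $U_{k_*}$ is $2\langle h_*-1\rangle$. Hence the two variances are $\mathrm{Var}_P(h_*)/B$ and $4\mathrm{Var}_P(h_*)/B+O(B^{-2})$. Expanding the logarithms gives the formula, since $(4-s)/2=(3\gamma-4)/(2\gamma-2)$.

Finally, $\mathrm{Var}_P(h_*)>0$. There are finitely many possible batches, so a strict overestimate persists when the zeros of $v$ are replaced by a small positive number. ∎

This example uses the population-optimal critic $f=\log r$, up to an additive constant.

### 4.2 The smallest valid skew jumps at order 4/3

Our main theorem shows that no other distribution or critic requires a larger skew, up to a constant factor.

**Theorem 4.2.** *For every $\gamma>1$ there are $c,C,B_0>0$ such that, for all $B\ge B_0$,*
$$\begin{aligned}cB^{-2/\gamma}&\le\alpha_B^*(\gamma)\le CB^{-2/\gamma}&&\text{if }1<\gamma\le4/3,\\ cB^{-1}&\le\alpha_B^*(\gamma)\le CB^{-1}&&\text{if }\gamma>4/3 .\end{aligned}$$

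The lower bounds follow from Theorem 4.1 with $\varepsilon=1/2$ and from Proposition 4.1. We outline the upper bounds here, and prove them in Appendices A.3 and A.4. The difficulty is that validity permits no additive error, while the critic may have arbitrarily heavy tails and $P$ may be arbitrarily close to $Q$.

For $\gamma\le4/3$, the skew makes very large scores unprofitable, so we can truncate the critic. We then expand the logarithms. The variance term has the right sign because $s\ge4$. Every other term is a small fraction of the slack created by the skew or by suboptimality of the critic.

For larger orders, a few samples may dominate the batch, and we use a different argument. We add one sample and rewrite the relevant expectation as a sum over mismatched pairs. A deterministic inequality then eliminates the critic. Its main error comes from samples whose row and column are both heavy, and Hölder's inequality limits how often these occur.

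## 5 Implications for Rényi Contrastive Learning

The orders used in [1] lie on both sides of the transition: $1.1$ and $1.2$ for tabular data, and $1.5$ and $2$ for images. The ImageNet experiments use $(B,\alpha,\gamma)=(512,2^{-16},2)$. At these values, one bit already produces a large overestimate.

Let $X=Y\sim\mathrm{Bernoulli}(1/B)$, so that $D=\log2$. Take $v(1,1)=1$, and let $v$ equal a constant tending to zero elsewhere. Let $K$ be the number of ones in the batch. Then $J=0$ if $K=0$, and otherwise
$$J\to\log\frac KB-\log\Big(\alpha+(1-\alpha)\frac{K-1}{B-1}\Big)\ge0 .$$
The event $K=1$ has probability above $1/e$, and on it the limit is $\log128$. Therefore some bounded critic makes $\mathbb EJ$ larger than $7/e>2.5$ bits, although $D$ is exactly one bit.

## 6 Conclusion and Discussion

We determined the order of the smallest skew that keeps the in-batch RMLCPC objective a lower bound in expectation, for every fixed $\gamma>1$. Rare pairs set this threshold up to order $4/3$. The reuse of samples forces the scale $1/B$ at all higher orders.

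**Limitations and future works.** Our constants depend on $\gamma$ and are not optimized. The jump concerns exact validity: the overestimate in Proposition 4.1 is only of order $1/B$, and the exponent for bounded overestimation is continuous in $\gamma$. The results are worst-case over critics and concern two views. They do not determine the threshold for a fixed critic range or for multi-crop batches, and they make no claim about downstream accuracy.

## A Proofs

Constants $c,C>0$ and those implicit in $\lesssim$ depend only on $\gamma$, unless stated otherwise. We assume $D<\infty$, since otherwise the upper bounds are trivial. Notation introduced in A.2–A.4 is local to each subsection.

### A.1 Common tools

We use the refined Young inequality [12]: for $a,b\ge0$,
$$\rho a+(1-\rho)b-a^\rho b^{1-\rho}\ge\min\{\rho,1-\rho\}\,(\sqrt a-\sqrt b)^2.\tag{2}$$

For a kernel $k\in L^2(Q)$, let $k_X(x)=\int k(x,y)\,dP_Y(y)$, and define $k_Y$ similarly. Hoeffding's decomposition is
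$$U_k=\mathbb E_Qk+\langle k_X+k_Y-2\mathbb E_Qk\rangle+U_{k^\circ},\qquad k^\circ=k-k_X-k_Y+\mathbb E_Qk.\tag{3}$$
The last term is centered and uncorrelated with every average $\langle\phi\rangle$. Its variance is at most $2\mathrm{Var}_Q(k)/m$.

Put $n=B+1$ and $u=1/(n(n-1))$. An *array* is a nonnegative family $q=(q_{ij})$ indexed by $i\ne j$ in $\{1,\dots,n\}$, and $|q|$ is its sum. For a positive array $v$, define
$$\Sigma_{ij}=\sum_{i'\ne j',\ i'\ne j,\ j'\ne i}v_{i'j'},\qquad g_{ij}=(m+1)u\,\frac{v_{ij}}{\Sigma_{ij}},\qquad\Phi(q)=\sum_{i\ne j}q_{ij}^{1-\rho}g_{ij}^\rho .$$
Thus $\Sigma_{ij}$ omits row $j$ and column $i$. Note that $(m+1)u=1-2/n+u\le1$.

Given $n$ i.i.d. samples from $P$, we take $v_{ij}=v(x_i,y_j)$ and write $[k]$ for the array $(u\,k(x_i,y_j))$. For the original batch of size $B$, put
$$W_i=\frac{v_{ii}+mU_v}{m+1},\qquad G_i=\frac{v_{ii}}{W_i}.$$

**Lemma A.1.**

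*(a) Every array $q$ satisfies $\Phi(q)\le4|q|^{1-\rho}$.*

*(b) For every measurable $\mu$ with values in $[0,1]$, $\ \kappa^{-\rho}\,\mathbb E\langle\mu G^\rho\rangle=\mathbb E\,\Phi([\mu^\gamma k_*])$.*

*(c) If $\alpha\ge\bar\alpha$, then $\mathbb Ee^{\rho(J-D)}\le17$.*

*Proof.* (a) Let $I$ be a set of indices. For $i\in I$ and $j\notin I$, the sum $\Sigma_{ij}$ includes all entries in $I\times I^c$. Hence $\sum_{I\times I^c}g_{ij}\le1$. Averaging over a uniformly random $I$ gives $|g|\le4$, and Hölder's inequality gives (a).

(b) In $\mathbb E[\mu(z_1)G_1^\rho]$, draw the first pair from $Q$ instead, and insert the factor $r$. In a sample of size $n$, the pair $(x_i,y_j)$ has law $Q$ and is independent of the other $B-1$ samples. If we use it as the first pair, then $v_{11}+mU_v$ becomes $\Sigma_{ij}$, and $G_1$ becomes $g_{ij}/u$. Average over $i\ne j$, and use $\mu r\kappa^{-\rho}=(\mu^\gamma k_*)^{1-\rho}$.

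(c) By (1), we may assume $\alpha\le1/2$, so that $U_v\le2W$. We have $e^{\rho J}=\langle(v/W)^\rho\rangle$. If $v_{ii}\le B^2W$, then $W_i\le4W$, and so $v_{ii}/W\le4G_i$. When $\alpha\ge1/B$, this covers every $i$. Otherwise $\alpha\ge B^{-2/\gamma}$, and the remaining indices contribute at most $B^{-2/\gamma}S/W\le1$. Thus $e^{\rho J}\le1+4\langle G^\rho\rangle$. By (a), (b) and Jensen's inequality, $\mathbb E\langle G^\rho\rangle\le4\kappa^\rho$. ∎

### A.2 Proof of Theorem 4.1

Lemma A.1(c) gives $\Delta_B\le s\log17$ for $\alpha\ge\bar\alpha$. For $\alpha\le\bar\alpha$, we have $J_\alpha\le J_{\bar\alpha}+\log(\bar\alpha/\alpha)$. This proves both upper bounds.

For the lower bound, fix $\ell$ with $e^{-\ell}+1/\ell\le\varepsilon$. Constants may now depend on $\ell$. Let
$$p_0=\frac1{B^2\bar\alpha}=\max\{B^{-2\rho},B^{-1}\}.$$
Let $p\in[\ell p_0,2\ell p_0)$ be a power of two, so that $p\le1/2$ for large $B$. Put $\lambda=Bp\ge\ell$ and $M=\lceil\ell\lambda^2\rceil$.

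We take $X=Y$ and arrange its atoms in levels $1,2,\dots$. The top level consists of $M$ atoms of mass $p/M$.

- If $\gamma\le2$, there is one lower level, with one atom of mass $1-p$.
- If $\gamma>2$, the lower levels are single atoms of masses $1/2,1/4,\dots,p$, in this order.

From $\kappa^{\gamma-1}=\sum_xP(x)^{2-\gamma}$, we get $\kappa\lesssim p^sB^2$ in both cases. In particular, $\kappa\lesssim1$ if $\gamma\le2$, and $\kappa\lesssim B^{2-s}$ if $\gamma>2$.

Let $v(x,x)=R^j$ for $x$ in level $j$, and let $v=1$ off the diagonal. We let $R\to\infty$, which commutes with the finite sum defining $\mathbb EJ$. Let $K$ count the samples in the highest occupied level. Let $F$ count the ordered pairs $i\ne j$ among them with $x_i=x_j$. In the limit,
$$J=(s-1)\log\frac KB-\log\Big(\alpha+\frac{(1-\alpha)F}{K(B-1)}\Big).$$

On the event $\mathcal O$ that the top level is occupied,
$$\begin{aligned}J-D&\ge(s-1)\log\frac K\lambda-\log\Big(\frac\alpha{\bar\alpha}+\frac{\lambda F}K\Big)-C\\&\ge\mathbf 1\{F=0\}\log\frac{\bar\alpha}\alpha-\frac{s\lambda}K-F-C .\end{aligned}$$
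The top-level count is binomial, so $1/K\le2/(K+1)$ gives $\mathbb E[\lambda/K;\mathcal O]\le2$. Also $\mathbb E[F;\mathcal O]=mp^2/M\le1/\ell$. Hence $\mathbb P(\mathcal O,F=0)\ge1-\varepsilon$.

On $\mathcal O^c$, we have $F=K(K-1)$, and $\alpha\le1/B$ gives $J\ge(s-2)\log(K/B)$. If $\gamma\le2$, then $K=B$ and $J-D\ge-C$. If $\gamma>2$, then $J-D\ge-K-C$, and
$$\mathbb E[K;\mathcal O^c]\le B\sum_{j\ge1}2^{-j}(1-2^{-j})^{B-1}\lesssim1 .$$
Adding the contributions of $\mathcal O$ and $\mathcal O^c$ proves the lower bound. ∎

### A.3 Proof of Theorem 4.2: upper bound for $\gamma\le4/3$

Let $\alpha=AB^{-2/\gamma}$, where $A\ge2$ is a large constant and $B$ is large enough that $\alpha\le1/2$. Implicit constants do not depend on $A$. By (1), we may assume $\alpha\kappa<1$. Define $T>1$ by $\alpha\kappa T^{s-1}=2$. Then $T\le B^{2\rho}$, so
$$T/B\le B^{-1/2},\qquad T/B^2\le\alpha/A.\tag{4}$$
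Put $\epsilon=A^{-1}+B^{-1/2}$.

**Step 1: truncation.** Rescale $v$ so that $h=\min\{v^\rho,T\}$ has $\mathbb E_Ph=1$. This is possible by continuity. Define
$$w=\kappa h^s,\qquad t_0=(h/h_*)^{s-1},\qquad t=\min\{t_0,2s\},\qquad k=rth,$$
with $k=0$ where $r=0$. Then $k\le w\le\kappa v$ and $\alpha w\le2h$. Let
$$N_0=\langle h\rangle,\qquad W_0=\alpha\langle w\rangle+(1-\alpha)U_k,\qquad\lambda=(N/N_0)^s\ge1 .$$
Since $v^\rho>h$ only where $h=T$, Jensen's inequality with weights $h(z_i)$ gives
$$\alpha\kappa S-\alpha\langle w\rangle=2\big\langle h\,((v^\rho/h)^s-1)\big\rangle\ge2N_0(\lambda-1).$$
Thus $\kappa W\ge W_0+2N_0(\lambda-1)\ge\lambda\min\{W_0,2N_0\}$, and
$$J-D\le s\log N_0-\log\min\{W_0,2N_0\}.\tag{5}$$

**Step 2: the slack.** Put
$$\Lambda=\mathbb E_Pw-1,\qquad\sigma=\mathbb E_P[h(t-1)^2],\qquad\delta=\mathbb EW_0-1 .$$
We have $\Lambda\ge\mathbb E_P[h^s-1-s(h-1)]$, where $s\ge4$. We can also apply (2) to $w$ and $1$, using $\mathbb E_Pw^\rho=\kappa^\rho\ge1$. Together these give
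$$\mathbb E_P\big[(h-1)^2+(h-1)^4+(\sqrt w-1)^2\big]\lesssim\Lambda.\tag{6}$$
Next, $\mathbb E_P[ht_0^{1-\gamma}]=\mathbb E_Ph_*=1$. Hence
$$\mathbb E_Qk-1=\mathbb E_P\big[h\{t-1+(s-1)(t_0^{1-\gamma}-1)\}\big]\gtrsim\sigma .$$
Indeed, on $t_0\le2s$ the expression in braces is strongly convex with a double zero at $1$, and on $t_0>2s$ it is at least $s$. Since $\delta=\alpha\Lambda+(1-\alpha)(\mathbb E_Qk-1)$, we obtain
$$\alpha\Lambda+\sigma\lesssim\delta\lesssim1.\tag{7}$$

**Step 3: fluctuations.** We have $k_X=\mathbb E_P[th\mid x]$ and $k_Y=\mathbb E_P[th\mid y]$. Using (3), write
$$\bar W:=\frac{W_0}{1+\delta}=1+L+R_1+R_2,\qquad L=\frac{1-\alpha}{1+\delta}\big\langle\mathbb E_P[h\mid x]+\mathbb E_P[h\mid y]-2\big\rangle .$$
Here $R_1$ collects the centered linear terms arising from $\alpha w$ and $(t-1)h$, and $R_2$ is the multiple of $U_{k^\circ}$. Since $w\le2T/\alpha$, (6) and (7) give
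$$\mathbb EL^2\le\frac4B\mathrm{Var}_P(h),\qquad\mathbb ER_1^2\lesssim\frac{\alpha^2\mathbb E_P(w-1)^2+T\sigma}B\lesssim\frac TB\delta.\tag{8}$$
Moreover, $k\le w$ and $\mathbb E_P[th]\ge1$ imply
$$\mathbb E_Q(k-1)^2\le\Lambda+\mathbb E_P[(w-1)(th-1)].$$
Where $w>4$, the last integrand is $\lesssim T(\sqrt w-1)^2$. Elsewhere it is $\lesssim(\sqrt w-1)^2+(h-1)^2+Th(t-1)^2$. Hence, by (4),
$$\mathbb ER_2^2\lesssim\frac{\mathrm{Var}_Q(k)}{B^2}\lesssim\frac{T(\Lambda+\sigma)}{B^2}\lesssim\frac\delta A.\tag{9}$$

**Step 4: small denominators.** Let $U'$ and $U''$ be the versions of $U_k$ on two disjoint blocks of $\lfloor B/2\rfloor$ samples. They are independent and have mean at least $1$. As in (8) and (9), their variances are $\lesssim\mathrm{Var}_P(h)/B+\epsilon\delta$.

Since $\bar W\gtrsim U'+U''$, there is a constant $c_0\in(0,1/2)$ such that the event $\mathcal B=\{\bar W<c_0\}$ forces $U',U''\le1/2$. Chebyshev's inequality and (6) give
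$$\mathbb P(\mathcal B)\lesssim B^{-2}\min\{\Lambda,\Lambda^2\}+(\epsilon\delta)^2 .$$
By Lemma A.1(c), $(J-D)_+$ has bounded $L^s$ norm. Hölder's inequality and $1<\gamma<2$ now give
$$\mathbb E[(J-D)_+;\mathcal B]\lesssim\mathbb P(\mathcal B)^{1/\gamma}\lesssim B^{-2/\gamma}\Lambda+\epsilon\delta\lesssim\epsilon\delta.\tag{10}$$

**Step 5: expansion.** Since $\min\{W_0,2N_0\}\ge\min\{1+\delta,\frac32\}\min\{\bar W,\frac43N_0\}$, (5) and (7) give
$$J-D\le F-c\delta,\qquad F=s\log N_0-\log\min\{\bar W,\tfrac43N_0\}.$$
Put $\xi=N_0-1$ and $R=R_1+R_2$, and define
$$\Pi=s\Big(\xi-\frac{\xi^2}2+\frac{\xi^3}3\Big)-L-R+\frac{L^2}2-\frac{L^3}3+LR+C_1(\xi^4+L^4+R^2).$$
For a large constant $C_1$, we claim that $F\le\Pi$ on $\mathcal B^c$ and $\Pi\ge c\delta$ on $\mathcal B$.

If $|\xi|,|L|,|R|\le1/20$, then we are on $\mathcal B^c$ and the minimum in $F$ is $\bar W$. The claim follows from Taylor's formula and $L^2|R|\le L^4+R^2$. Otherwise, $\xi^4+L^4+R^2$ is bounded below, and it dominates $|\xi|$ and every other term of $\Pi$ up to a constant. The claim follows because $F\le C+s|\xi|$ on $\mathcal B^c$ and $\delta\lesssim1$. Therefore
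$$J-D\le\Pi-c\delta+(J-D)_+\mathbf 1_{\mathcal B}.$$

It remains to bound $\mathbb E\Pi$. The linear terms have mean zero. By (8),
$$-\frac s2\mathbb E\xi^2+\frac12\mathbb EL^2\le\frac{4-s}{2B}\mathrm{Var}_P(h)\le0 .$$
Both $\xi$ and $L$ are averages of centered i.i.d. variables. By (6), their signed third moments and their fourth moments are $O(\Lambda/B^2)=O(\delta/A)$. Finally, $\mathbb ER^2\lesssim\epsilon\delta$ and
$$|\mathbb E[LR]|=|\mathbb E[LR_1]|\lesssim\sqrt{\Lambda T\delta/B^2}\lesssim\delta/\sqrt A .$$
With (10), we obtain $\mathbb EJ-D\le(C\sqrt\epsilon-c)\delta$. This is nonpositive for large $A$ and $B$. ∎

### A.4 Proof of Theorem 4.2: upper bound for $\gamma>4/3$

We show that $\alpha=A/B$ is valid for a large constant $A$ and all large $B$. The argument works for every $\gamma>1$. Again we assume $\alpha\le1/2$ and $\alpha\kappa<1$, and implicit constants do not depend on $A$.

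The first lemma converts the skew into a discount on pairs with a large density ratio. For a large constant $K=K(\gamma)$, define
$$\nu=\min\{1,\alpha r/K\}\,\mathbf 1\{h_*\ge K\},\qquad\mu=1-\nu,$$
$$\theta=\mathbb E_P[\nu h_*],\qquad\Gamma=\kappa^{-\rho}\langle\mu G^\rho\rangle .$$

**Lemma A.2.** *If $K$ and $A$ are large enough, there is a deterministic $s'\in[s/2,s]$ such that*
$$\frac{\mathbb EJ-D}{s'}\le\mathbb E\Gamma-1+\frac{1-\rho}2\theta-c\alpha(\kappa-1).$$

*Proof.* Define $\beta$ by $1-\alpha=(1-\beta)m/(m+1)$, so that $\alpha/2\le\beta\le\alpha$. Let $s'=(1-\beta)s$ and $\Theta=\langle\nu h_*\rangle$. It suffices to prove, for each batch, that
$$J-D\le s'(\Gamma-1)+\frac{s-1}4\Theta-c\alpha(\kappa-1).\tag{11}$$
Rescale $v$ so that $N=1$. Put
$$h_i=v_{ii}^\rho\le B,\qquad\eta=S-1=\langle h^s-1-s(h-1)\rangle,\qquad d=\langle\nu h\rangle\in[0,1].$$
Comparing second derivatives on $[0,B]$ gives $\langle h^{s+1}\rangle-1\lesssim B\eta$. Let
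$$W'=\frac1B\sum_ih_iW_i=\frac{\langle h^{s+1}\rangle+mU_v}{m+1}.$$
For large $A$, it follows that
$$W=\beta+(1-\beta)W'+\alpha\eta-\frac{1-\beta}{m+1}\big(\langle h^{s+1}\rangle-1\big)\ge\beta+(1-\beta)W'+\frac{\alpha\eta}2 .$$
Jensen's inequality with weights $\mu(z_i)h_i$ gives $e^{\Gamma-1}\ge\Gamma\ge(1-d)^2(\kappa W')^{-\rho}$. Put $\chi=\frac\alpha2(\kappa-1+\kappa\eta)$. By the AM–GM inequality and $\Gamma\ge0$,
$$e^{D-J}=\kappa W\ge(\kappa W')^{1-\beta}+\chi\ge e^{-s'(\Gamma-1)}\big[(1-d)^{2s}+e^{-s}\chi\big].\tag{12}$$
The definition of $\nu$ gives $\nu^\gamma\le(\alpha\kappa/K)^{\gamma-1}\nu h_*$. So, by Hölder's inequality, every $\phi\ge0$ satisfies
$$\langle\nu\phi\rangle\le\big(\alpha\kappa\langle\phi^s\rangle/K\big)^\rho\,\Theta^{1-\rho}.\tag{13}$$

Suppose first that $d>1/(4s)$. Then (13) with $\phi=h$ gives $e^{D-J}\ge\alpha\kappa S\ge K(4s)^{-s}\Theta^{1-s}$. For large $K$, this implies $J-D\le\frac{s-1}4\Theta-s-1$, which proves (11).

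Suppose now that $d\le1/(4s)$. We have $\langle\nu\rangle\le\Theta/K$ and $\langle(h-2)_+^s\rangle\lesssim\eta$. Hence (13) gives
$$d\le2\langle\nu\rangle+\langle\nu(h-2)_+\rangle\lesssim K^{-\rho}(\chi+\Theta).$$
Let $c_1=\min\{e^{-s}/2,(s-1)/8\}$. For large $K$, we get $2sd\le c_1\chi+\min\{\frac12,c_1\Theta\}$. The bracket in (12) is therefore at least
$$1-\min\{\tfrac12,c_1\Theta\}+\tfrac12e^{-s}\chi\ge\exp\big(-2c_1\Theta+c\alpha(\kappa-1)\big).$$
This proves (11). ∎

The second lemma eliminates the critic. For an array $q$, let $a_i(q)$ and $b_i(q)$ be its $i$-th row and column sums, and let $\ell(q)$ be the largest of these $2n$ sums. Define
$$H(p,q)=\sum_{i\ne j}(\sqrt{p_{ij}}-\sqrt{q_{ij}})^2,\qquad\omega_L(q)=\sum_ia_i(q)b_i(q)\,\mathbf 1\{a_i(q),b_i(q)\ge L/n\}.$$
Write $H(q)$ when the other array is constantly $u$. We use that $\sqrt H$ is a metric, and that merging entries does not increase $H$.

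**Lemma A.3.** *There are $c,\epsilon_0>0$ with the following property. For every $\tau>0$ there is $C_\tau$ such that, for $n\ge C_\tau$, every positive array $v$ and every array $q$,*
$$\Phi(q)\le\rho+(1-\rho)|q|-c\min\{1,(|q|-1)^2\}+\tau\mathbf 1\{\ell(q)>\epsilon_0\}+C_\tau\Big(\omega_8(q)+\frac{H(q)}n\Big).$$

*Proof.* By Lemma A.1(a), the first three terms suffice when $|q|\notin[1/M,M]$, for a large constant $M$. So assume $|q|\in[1/M,M]$. By (2), it is enough to bound $\Phi(q)-|q|^{1-\rho}$ by the last two terms.

We use the following observation twice. Obtain $p$ from $v$ by setting some entries to zero and normalizing to $|p|=1$. For $t<1/2$, call $(i,j)$ *regular* if it was not deleted and $b_i(p),a_j(p)\le t$. Regular pairs satisfy $g_{ij}\le p_{ij}/(1-2t)$. If the other pairs have $q$-mass at most $\pi$, Lemma A.1(a) gives
$$\Phi(q)\le(1-2t)^{-\rho}\sum q_{ij}^{1-\rho}p_{ij}^\rho+4\pi^{1-\rho}.\tag{14}$$

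**Case 1: $\ell(q)>\epsilon_0$.** Put $\delta=\omega_8(q)+16M/n$, so that $\sum_ia_i(q)b_i(q)\le\delta$. Suppose that $\delta$ is small. Delete column $i$ whenever $a_i(q)>\sqrt\delta$, and delete row $i$ whenever $b_i(q)>\sqrt\delta$. The deleted pairs have $q$-mass at most $2\sqrt\delta$.

Take $t=\delta^{1/4}$. At most $1/t$ indices have $b_i(p)>t$. Their columns were not deleted, so each of their rows has $q$-mass at most $\sqrt\delta$. The same holds with rows and columns exchanged. Thus (14) applies with $\pi=2\sqrt\delta+2\delta^{1/4}$.

By Hölder's inequality, there is $\delta_\tau>0$ such that $\delta\le\delta_\tau$ implies $\Phi(q)\le|q|^{1-\rho}+\tau$. If instead $\delta>\delta_\tau$ and $n$ is large, then $\omega_8(q)\ge\delta_\tau/2$, and $\Phi(q)\le4M\le C_\tau\omega_8(q)$.

**Case 2: $\ell(q)\le\epsilon_0$.** We may assume $\Phi(q)\ge|q|^{1-\rho}$. Put $\bar q=q/|q|$ and $p=v/|v|$. Apply (14) without deletions, with $t=\sqrt{\epsilon_0}$ and $\pi=2\sqrt{\epsilon_0}$. It shows that $\sum\bar q_{ij}^{1-\rho}p_{ij}^\rho\to1$ uniformly as $\epsilon_0\to0$. By (2), $H(p,\bar q)\to0$. Hence $\ell(p)\le\epsilon_1$, where $\epsilon_1\le1/4$ can be made as small as we wish by the choice of $\epsilon_0$.

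Write $a_i,b_i$ for the row and column sums of $p$. Put $\tilde a_i=a_i-1/n$, $\tilde b_i=b_i-1/n$ and $\tilde p_{ij}=p_{ij}-u$. Then
$$g_{ij}=p_{ij}\frac{1-t_*}{1-t_{ij}},\qquad t_{ij}=a_j+b_i-p_{ji},\qquad t_*=\frac2n-u .$$
In particular, $p/2\le g\le2p$. Let $\tilde t_{ij}=t_{ij}-t_*=\tilde a_j+\tilde b_i-\tilde p_{ji}$. The identity
$$\frac{1-t_*}{1-t_{ij}}=1+\frac{\tilde t_{ij}}{1-t_*}+\frac{\tilde t_{ij}^2}{(1-t_*)(1-t_{ij})}$$
gives
$$|g|-1\le2\Big(\sum p_{ij}\tilde t_{ij}\Big)_++4\sum p_{ij}\tilde t_{ij}^2,\qquad H(p,g)\lesssim\sum p_{ij}\tilde t_{ij}^2.\tag{15}$$

Let $L=32M$ and $\mathcal E=\omega_L(p)+H(p)/n$. We claim that both right-hand sides in (15) are $\lesssim\mathcal E$. For $a,b\ge0$ with $\min\{a,b\}<L$,
$$|a-1||b-1|\lesssim(\sqrt a-1)^2+(\sqrt b-1)^2.\tag{16}$$
This follows from AM–GM if $\max\{a,b\}\le4L$. Otherwise the left side is $\lesssim\max\{a,b\}$, which is comparable to the right side. Applying (16) to $na_i$ and $nb_i$ gives $\sum_i|\tilde a_i\tilde b_i|\lesssim\mathcal E$.

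For the first sum in (15), we have
$$\sum p_{ij}\tilde t_{ij}=2\sum_i\tilde a_i\tilde b_i-\sum\tilde p_{ij}\tilde p_{ji}\lesssim\mathcal E .$$
Here $\tilde p_{ij}\tilde p_{ji}$ is negative only if one of $p_{ij}/u$ and $p_{ji}/u$ is below $1$, and then (16) applies.

For the second sum, we have
$$\sum p_{ij}\tilde a_j^2=\sum_jb_j\tilde a_j^2\le\sum_j|\tilde a_j\tilde b_j|+\frac{4H(p)}n\lesssim\mathcal E,$$
and likewise for $\tilde b_i^2$. If $p_{ji}\ge2/n$, then $\tilde p_{ji}^2\le4\tilde a_j^2$. Otherwise $\tilde p_{ji}^2\le\frac8n(\sqrt{p_{ji}}-\sqrt u)^2$. This proves the claim.

Next we bound $\mathcal E$ in terms of $q$. Since $H(\bar q)\le4H(q)$, the triangle inequality gives
$$H(p)\lesssim\mathcal E+H(g,\bar q)+H(q).$$
Consider an index $i$ contributing to $\omega_L(p)$. If $a_i(\bar q)\ge a_i/4$ and $b_i(\bar q)\ge b_i/4$, then $i$ contributes at least $a_ib_i/(16M^2)$ to $\omega_8(q)$. Otherwise, say $a_i(\bar q)<a_i/4\le a_i(g)/2$. Then row $i$ contributes $\gtrsim a_i\ge a_ib_i/\epsilon_1$ to $H(g,\bar q)$. Therefore
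$$\omega_L(p)\lesssim\omega_8(q)+\epsilon_1H(g,\bar q).$$
For large $n$, these bounds combine to give
$$|g|-1\lesssim\mathcal E\lesssim\omega_8(q)+\frac{H(q)}n+\Big(\epsilon_1+\frac1n\Big)H(g,\bar q),$$
with constants independent of $\epsilon_1$. Finally, (2) gives
$$\Phi(q)\le|q|^{1-\rho}\big(1+\rho(|g|-1)-cH(g,\bar q)\big).$$
For small $\epsilon_1$ and large $n$, the total coefficient of $H(g,\bar q)$ is negative. The lemma follows. ∎

We now take expectations. Let $k=\mu^\gamma k_*$, so that $\mathbb E\Gamma=\mathbb E\Phi([k])$ by Lemma A.1(b). We have $\mathbb E_Qk\le1-\theta$ and $\mathbb E_Q(k_*-k)\le\gamma\theta$. For a kernel $\phi\ge0$, write
$$\mathcal H(\phi)=\mathbb E_Q(\sqrt\phi-1)^2=\mathbb EH([\phi]).$$
Since $k_*^{1-\rho}=r\kappa^{-\rho}$, (2) gives $\mathcal H(k_*)\lesssim1-\kappa^{-\rho}\le(\kappa-1)/\kappa$. Hence $\mathcal H(k)\lesssim\kappa-1+\theta$.

**Step 1: removing very heavy entries.** For a large constant $M_1$, let $k_1$ be the restriction of $k$ to the set where $uk>M_1$, or $k_X>M_1n$, or $k_Y>M_1n$. Put $k_0=k-k_1$. The supports are disjoint, so $\Phi([k])=\Phi([k_0])+\Phi([k_1])$.

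By subadditivity, $|[k_1]|^{1-\rho}$ is at most the sum of the $(1-\rho)$-th powers of the heavy entries, heavy row sums and heavy column sums of $[k]$. Given $x_i$, a heavy row contributes in expectation at most
$$(k_X(x_i)/n)^{1-\rho}\le M_1^{-\rho}k_X(x_i)/n .$$
Columns and single entries are treated in the same way. Thus Lemma A.1(a) gives
$$\mathbb E\Phi([k_1])\le12M_1^{-\rho}\,\mathbb E_Qk_1\le(1-\rho)\,\mathbb E_Qk_1.\tag{17}$$
Since $a\le4(\sqrt a-1)^2$ for $a\ge4$, and averaging out a variable does not increase $\mathcal H$, we have $\mathbb E_Qk_1\le12\mathcal H(k)$. Therefore $\mathcal H_0:=\mathcal H(k_0)\lesssim\kappa-1+\theta$.

Define
$$\psi=k_0\mathbf 1\{k_0>4\},\qquad\Lambda=\mathbb E_Q[r\psi],\qquad V=\frac{\mathbb E\psi_X^2+\mathbb E\psi_Y^2}n+\frac{\mathbb E_Q\psi^2}{n^2}.$$
Then $\mathbb E_Q\psi\le\min\{1,4\mathcal H_0,4\mathcal H(k_*)\}$. Where $k>0$, either $r\le K^{s-1}\kappa$ or $r=K\nu/\alpha$. So $r\le n$ on this set when $A$ is large, and $\Lambda\lesssim\kappa-1+\theta/\alpha$. Since $1/n\le\alpha/A$,
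$$\frac{\Lambda+\mathcal H_0}n\lesssim\frac{\theta+\alpha(\kappa-1)}A.\tag{18}$$

**Step 2: heavy rows force fluctuations.** Let $Z=|[k_0]|$. We claim that
$$V\lesssim\mathbb E\min\{1,(Z-1)^2\}+\mathcal H_0/n.\tag{19}$$
Hoeffding's variance formula gives
$$\mathrm{Var}\,Z\gtrsim\frac1n\mathrm{Var}_P\big((k_0)_X+(k_0)_Y\big)+\frac1{n^2}\mathrm{Var}\big(k_0(x_1,y_2)+k_0(x_2,y_1)\big).$$
Both variables on the right are nonnegative and have mean at most $2$. Any such variable $\zeta$ satisfies $\mathbb E[\zeta^2;\zeta>4]\le4\mathrm{Var}\,\zeta$. Also $\mathbb E[\psi_X^2;\psi_X\le4]\le16\mathcal H_0$, and likewise for $\psi_Y$. Hence $V\lesssim\mathrm{Var}\,Z+\mathcal H_0/n$.

Write the Hoeffding decomposition as $Z-\mathbb EZ=\sum_i\xi_i+\sum_{i<j}d_{ij}$. By Step 1,
$$|\xi_i|+|d_{ij}|\lesssim1,\qquad\mathbb E|\xi_i|\lesssim\frac1n,\qquad\mathbb E\big[|d_{ij}|\bigm|z_i\big]\lesssim\frac1n,\qquad\mathbb E|d_{ij}|\lesssim\frac1{n^2}.$$
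These imply $\mathrm{Var}\,Z\lesssim1$ and $\mathbb E(\sum\xi_i)^4\lesssim\mathrm{Var}\,Z$.

In $\mathbb E(\sum d_{ij})^4$, a term vanishes unless each of its indices occurs at least twice. The remaining terms are of three kinds.

- Terms with four indices total $\lesssim n^4(\mathbb Ed_{12}^2)^2$, by Cauchy–Schwarz.
- Terms with three indices contain a squared factor, and total $\lesssim n^3\,\mathbb E[d_{12}^2(d_{13}^2+d_{23}^2)]\lesssim n^2\,\mathbb Ed_{12}^2$.
- Terms with two indices total $\lesssim n^2\,\mathbb Ed_{12}^2$.

Thus $\mathbb E(Z-\mathbb EZ)^4\lesssim\mathrm{Var}\,Z$. Since $|\mathbb EZ-1|\le1$, we get $\mathbb E(Z-1)^4\lesssim\mathbb E(Z-1)^2$. Apply $a^2\le R^2\min\{1,a^2\}+a^4/R^2$ to $a=Z-1$, with a large constant $R$. This gives $\mathrm{Var}\,Z\lesssim\mathbb E\min\{1,(Z-1)^2\}$ and proves (19).

**Step 3: the errors in Lemma A.3.** Each row or column sum of $[k_0]$ exceeds that of $[\psi]$ by at most $4/n$. For large $n$, Markov's inequality gives
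$$\mathbb P\big(\ell([k_0])>\epsilon_0\big)\lesssim\mathbb E\sum_i\big(a_i([\psi])^2+b_i([\psi])^2\big)\lesssim V.\tag{20}$$
For the same reason,
$$\mathbb E\,\omega_8([k_0])\le4\,\mathbb E\sum_ia_i([\psi])b_i([\psi])\lesssim\frac{I_1}n+\frac{I_2}{n^2},$$
where $I_1=\mathbb E_P[\psi_X\psi_Y]$ and $I_2=\mathbb E[\psi(x_1,y_2)\psi(x_2,y_1)]$. To bound them, we use
$$\psi_X=\mathbb E_P[\psi/r\mid x],\qquad\psi\le rh_*,\qquad\mathbb E_Q[\psi r^2]\le n\Lambda .$$

If $\gamma\le2$, then $r>1$ and $h_*\le r$ wherever $\psi>0$. Hence $\psi\le r^2$, and Cauchy–Schwarz gives
$$I_1\le\mathbb E_P(\psi/r)^2\le\Lambda,\qquad I_2\le\mathbb E_Q\psi^2\le n\Lambda .$$

If $\gamma>2$, then $s<2$. Hölder's inequality under $Q$ gives $I_1\le\kappa^\rho\|\psi_X\|_s\|\psi_Y\|_s$. Here
$$\kappa\,\mathbb E\psi_X^s\le\mathbb E_P\big[(\psi/r)\,\kappa h_*^{s-1}\big]=\Lambda,\qquad\|\psi_Y\|_s\le\|\psi_Y\|_1^{2\rho-1}\|\psi_Y\|_2^{2-2\rho}\le(nV)^{1-\rho}.$$
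So $I_1\le\Lambda^\rho(nV)^{1-\rho}$. Next, $\kappa\psi^{s-1}\le r^s$. Hölder's inequality under $Q\otimes Q$, followed by Jensen's inequality for the subprobability measure $\psi\,dQ$, gives
$$I_2\le(\kappa\,\mathbb E_Q\psi^s)^{2/s}\le(\mathbb E_Q[\psi r^s])^{2/s}\le\mathbb E_Q[\psi r^2]\le n\Lambda .$$

In both cases,
$$\mathbb E\,\omega_8([k_0])\lesssim\frac\Lambda n+\Big(\frac\Lambda n\Big)^\rho V^{1-\rho}.\tag{21}$$

**Step 4: conclusion.** Lemma A.3 and (19)–(21) give
$$\mathbb E\Phi([k_0])\le\rho+(1-\rho)\mathbb E_Qk_0-(c-C\tau)V+C_\tau'\Big(\frac{\Lambda+\mathcal H_0}n+\Big(\frac\Lambda n\Big)^\rho V^{1-\rho}\Big).$$
Fix $\tau=c/(2C)$. By Young's inequality, the remaining negative multiple of $V$ absorbs the mixed term at a cost of $O(\Lambda/n)$. Adding (17), and using (18) and $\mathbb E_Qk\le1-\theta$, we obtain
$$\mathbb E\Gamma\le1-(1-\rho)\theta+\frac CA\big(\theta+\alpha(\kappa-1)\big).$$
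Lemma A.2 now gives
$$\frac{\mathbb EJ-D}{s'}\le-\Big(\frac{1-\rho}2-\frac CA\Big)\theta-\Big(c-\frac CA\Big)\alpha(\kappa-1).$$
This is nonpositive for large $A$, which completes the proof of Theorem 4.2. ∎
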